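# A NOTE ON THE LOCAL MINIMAX LOWER BOUND FOR THE CROSSING POINT OF TWO DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the lower bound $n^{-(\gamma-1)/(2\gamma-1)}$ of Hsieh and Turnbull for estimating the crossing point of two densities whose distribution functions are Hölder continuous of order $\gamma$. For $\gamma>2$ their theorem is obtained under its original assumptions. For $\gamma=2$ we show that it is false as stated. The same proof then gives it under either of two corrections: the difference of the densities is locally monotone on one side of the crossing point, or neighboring pairs of densities are allowed to meet more than once.

**Keywords.** Crossing point, Hölder continuity, two-point method, Youden index.

## 1. Introduction

Suppose that a diagnostic marker has distribution function $F$ and density $f$ among healthy patients, and distribution function $G$ and density $g$ among diseased patients. Declaring disease above a cutoff $c$ gives two error probabilities with sum $1-F(c)+G(c)$. The criterion of Youden (1950) minimizes this sum, and so places the cutoff where the densities cross.

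We use the model of Hsieh and Turnbull (1993). The supports of $F$ and $G$ are intervals containing $(a_0,b_0)$. Write $\gamma\ge2$ as $\alpha+\beta$, with $\alpha$ an integer and $0<\beta\le1$. For an interval $I$, put

$$[Q]_{\gamma,I}=\sup_{x\ne y\in I}\frac{|Q^{(\alpha)}(x)-Q^{(\alpha)}(y)|}{|x-y|^\beta},\qquad \|Q\|_{\gamma,I}=\sum_{j=0}^{\alpha}\sup_I|Q^{(j)}|+[Q]_{\gamma,I}.$$

There are three assumptions.

**(A1)** For some $\theta\in(a_0,b_0)$, the difference $g(x)-f(x)$ has the sign of $x-\theta$ on $(a_0,b_0)$. It is bounded away from zero on the part of $[a_0,b_0]$ outside any neighborhood of $\theta$.

**(A2)** $F$ and $G$ have $\alpha$ continuous derivatives on $(a_0,b_0)$, and both $[F]_{\gamma,(a_0,b_0)}$ and $[G]_{\gamma,(a_0,b_0)}$ are less than a given constant $\gamma_1$.

**(A3)** Both one-sided derivatives of $g-f$ at $\theta$ exist and are non-zero.

As Hsieh and Turnbull do in their proof, we take the support condition to include $f(\theta)>0$. For $\gamma>2$ this also follows from (A3), since a differentiable density has derivative zero wherever it vanishes. The data are independent samples

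$$X_1,\dots,X_m\sim F,\qquad Y_1,\dots,Y_n\sim G,\qquad m/n\to\lambda\in(0,\infty).$$

The theorem of Hsieh and Turnbull (1993) states that no estimator of $\theta$ converges faster than $n^{-(\gamma-1)/(2\gamma-1)}$ uniformly over a neighborhood of a given pair. They perturb both densities along a one-parameter family, expand its crossing point, and compute the limiting Fisher information. The rest is referred to two lemmas of Hasminskii (1979), through local asymptotic normality.

Merkl and Mohammadi (2007, Theorem 1.1) give a self-contained proof of the cube root bound for continuously differentiable densities and randomly labelled observations. It is a two-point argument in four lemmas, based on relative entropy. The two-point method goes back to Le Cam (1973); see Tsybakov (2009, Chapter 2). Donoho and Liu (1991) and Arias-Castro, Qiao and Zheng (2021) apply it to the mode.

The proof in the next section also compares two points. It is shortened in three ways.

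- We add one rescaled bump to the distribution function $F$ and leave $G$ alone. Total mass is then preserved automatically.
- A single bound on the norm of the bump gives smoothness and positivity, confines the new crossing point, and controls the likelihood ratio. The crossing point is never expanded or computed.
- One application of Jensen's inequality bounds the sum of the two risks, for every loss. It replaces both the reduction to testing and the inequalities between testing errors and divergences. No limit experiment or quoted lower bound is used.

The individual devices have precedents. The flat-topped perturbation of the density is that of Hsieh and Turnbull. Merkl and Mohammadi also bound the displacement of the crossing point by means of a slope. The second moment of the likelihood ratio is used by Brown and Low (1996), and for general losses by Duchi and Ruan (2021). The Jensen step is in the spirit of Bretagnolle and Huber (1979).

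The value $\gamma=2$ needs care. The densities are then only Lipschitz, and a small perturbation can destroy the uniqueness required in (A1). After the proof we give an example in which the original statement fails for this reason. Our theorem therefore has two corrected forms at $\gamma=2$. The example plays no part in the proof.

## 2. The lower bound on the convergence rate.

Let $\mathcal D(\gamma,\gamma_1)$ be the class of pairs $(F,G)$ that satisfy (A1)–(A3), and write $\theta(f,g)$ for the crossing point. Let $\mathcal D^+(\gamma,\gamma_1)$ be the larger class of pairs that satisfy (A2) and whose densities meet somewhere in $(a_0,b_0)$. On this class $\theta(f,g)$ denotes one of the meeting points, selected by any rule.

Let $(F_0,G_0)\in\mathcal D(\gamma,\gamma_1)$ have crossing point $\theta_0$. For $\varepsilon,\delta>0$ with $I=(\theta_0-\varepsilon,\theta_0+\varepsilon)\subset(a_0,b_0)$, its basic neighborhoods are

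$$V_{\varepsilon,\delta}=\{(F,G):\ \|F-F_0\|_{\gamma,I}<\delta,\ \|G-G_0\|_{\gamma,I}<\delta\}.$$

A *loss* is a function $\ell\ge0$ that is even, nondecreasing on $[0,\infty)$ and not identically zero. This includes every non-zero bounded subconvex loss. We set

$$s_n=n^{\frac{\gamma-1}{2\gamma-1}}.$$

(The minus sign in this exponent in the original statement is a misprint.)

**Theorem.** *Let $(F_0,G_0)\in\mathcal D(\gamma,\gamma_1)$, let $V_{\varepsilon,\delta}$ be any of its basic neighborhoods, and let $\ell$ be any loss. Then, with $T_n$ ranging over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(F,G)\in V}E_{(F,G)}\,\ell\big(s_n(T_n-\theta(f,g))\big)>0 \tag{1}$$

*in each of the following cases:*

*(a) $\gamma>2$ and $V=V_{\varepsilon,\delta}\cap\mathcal D(\gamma,\gamma_1)$;*

*(b) $\gamma=2$, $V=V_{\varepsilon,\delta}\cap\mathcal D(2,\gamma_1)$, and $g_0-f_0$ is monotone on $[\theta_0,\theta_0+r]$ or on $[\theta_0-r,\theta_0]$ for some $r>0$;*

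*(c) $\gamma=2$ and $V=V_{\varepsilon,\delta}\cap\mathcal D^+(2,\gamma_1)$.*

**Proof.** Take $\theta_0=0$, put $d=g_0-f_0$, and fix $K>0$ with $\ell(K)>0$. By the assumptions, we can choose $a>0$ so small that $a<\delta$, that $[F_0]_{\gamma,(a_0,b_0)}+a<\gamma_1$, and that

$$f_0(x)\ge a,\qquad a|x|\le|d(x)|\le|x|/a\qquad\text{for all } x \text{ near } 0. \tag{2}$$

Fix a smooth function $H$, vanishing outside $[-2,2]$, such that $\|H\|_{\gamma,\mathbb R}<a$ and $H'$ equals a constant $\eta>0$ on $[-1,1]$. (Multiply $\eta x$ by a smooth cutoff and take $\eta$ small.) Define $A>0$ by $a\eta A^{\gamma-1}=4K$, and set

$$F_1(x)=F_0(x)+\xi h^\gamma H(x/h),\qquad h=An^{-\frac1{2\gamma-1}}.$$

Here $\xi=1$, except in case (b), where $\xi$ will be chosen with $\frac12\le|\xi|\le1$. Let $n$ be so large that $h<1$, $2h<\varepsilon$, and (2) holds on $[-2h,2h]$.

*The pair $(F_1,G_0)$ lies in $V$.* The $j$th derivative of $F_1-F_0$ is $\xi h^{\gamma-j}H^{(j)}(x/h)$. Hence $\|F_1-F_0\|_{\gamma,\mathbb R}<a$, and $f_1=F_1'$ satisfies

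$$|f_1-f_0|<ah^{\gamma-1}\le ah,\qquad f_1=f_0\ \text{ outside }[-2h,2h]. \tag{3}$$

Thus $f_1>0$ on $[-2h,2h]$, so $F_1$ is a distribution function with the same support as $F_0$. The pair $(F_1,G_0)$ satisfies (A2) and lies in $V_{\varepsilon,\delta}$. By (2) and (3), $g_0-f_1$ has the same sign as $d$ for $|x|\ge h$, while

$$g_0-f_1=d-\xi\eta h^{\gamma-1}\quad\text{on }[-h,h]. \tag{4}$$

So $g_0-f_1$ has a zero in $(-h,h)$ and none elsewhere in $(a_0,b_0)$. This is all that case (c) requires.

In cases (a) and (b) it remains to show that the zero is unique and that $d'>0$ there. Then (A3) holds, and (A1) holds by continuity on $[-2h,2h]$ and is inherited from $(F_0,G_0)$ elsewhere.

In case (a), $d'$ is continuous and $d'(0)>0$, so $d'>0$ throughout $[-h,h]$ for large $n$.

In case (b), suppose that $d$ is monotone on $[0,h]$. It rises from $0$ to $d(h)\ge ah>\eta h$ and, being Lipschitz, is the integral of its derivative. So $d'(t)>0$ at some $t\in(0,h)$ with $\eta h/2\le d(t)\le\eta h$. Take $\xi=d(t)/(\eta h)$. By monotonicity, $t$ is the only zero of (4). If $d$ is monotone on $[-h,0]$, do the same with $t$ and $\xi$ negative.

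*The two risks cannot both be small.* Let $\theta_1=\theta(f_1,g_0)$. By (2) and (4),

$$s_n|\theta_1|\ \ge\ s_n\,a\,|d(\theta_1)|\ =\ a|\xi|\eta A^{\gamma-1}\ \ge\ 2K.$$

Whatever value $T_n$ takes, one of the losses $W_i=\ell(s_n(T_n-\theta_i))$, $i=0,1$, is therefore at least $\ell(K)$. Write $E_i$ for expectation under $(F_i,G_0)$. The two laws of the data are equivalent, with likelihood ratio $L=\prod_{j=1}^m f_1(X_j)/f_0(X_j)$. By Jensen's inequality,

$$E_0W_0+E_1W_1=E_1\Big[\frac{W_0}{L}+W_1\Big]\ \ge\ E_1\frac{\ell(K)}{1+L}\ \ge\ \frac{\ell(K)}{1+E_1L}.$$

Finally, by independence, (2) and (3),

$$E_1L=\Big(1+\int_{-2h}^{2h}\frac{(f_1-f_0)^2}{f_0}\Big)^m\le\exp(4amh^{2\gamma-1})\longrightarrow\exp(4a\lambda A^{2\gamma-1})<\infty.$$

The supremum in (1) is at least half the sum of the two risks, so (1) follows. ∎

The monotonicity in (b) holds whenever $f_0$ and $g_0$ are continuously differentiable on a closed interval with endpoint $\theta_0$. It is also implicit in the original proof. Near $\theta_0$, the family of Hsieh and Turnbull shifts $f_0-g_0$ by a constant proportional to $\xi\in[0,1]$, and each member is asserted to have a unique crossing point. If this holds for all such $\xi$ at even one sample size, then $f_0-g_0$ is one-to-one, and hence monotone, on an interval ending at $\theta_0$. We now show that the hypothesis cannot be omitted.

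**Proposition.** *Let $(a_0,b_0)=(-\frac1{20},\frac1{20})$ and $\gamma_1>0$. Some pair in $\mathcal D(2,\gamma_1)$ has a neighborhood $V=V_{\varepsilon,\delta}\cap\mathcal D(2,\gamma_1)$ on which $\theta(f,g)\equiv0$. Hence, if $\ell(0)=0$, the estimator $T_n\equiv0$ has zero risk, and (1) fails for $V$ and for every smaller neighborhood.*

**Proof.** We use the classical example of a function that has a positive derivative at $0$ but is not monotone near $0$. Let

$$w(x)=x^2\sin(1/x),\qquad w(0)=0,\qquad u(x)=x+16w(x).$$

On $[a_0,b_0]$ the function $u$ is odd, with $u'(0)=1$, $|u'|<19$, and $\frac15\le u(x)/x\le\frac95$ for $x\neq0$. Fix $0<\kappa<\min(1,\gamma_1/19)$. Then $f_0=10$ and $g_0=10+\kappa u$ are densities on $[a_0,b_0]$ that satisfy (A1)–(A3) with $\theta_0=0$.

Take $\varepsilon=1/20$ and $\delta=\kappa/200$, and let $(F,G)\in V$ have crossing point $\theta$. On $(a_0,b_0)$ we have $g-f=\kappa(u+e)$, where $\sup|e|$ and the Lipschitz constant of $e$ are both less than $1/100$. Since $u(1/40)=-u(-1/40)\ge3/200$, it follows that $|\theta|<1/40$.

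Suppose that $\theta>0$. Choose $y$ with $|1/y-1/\theta|\le2\pi$ as follows. If $w(\theta)\ge0$, take $y>\theta$ with $\sin(1/y)=-1$. Otherwise take $y<\theta$ with $\sin(1/y)=1$. In either case $0<y<1/20$, $|y-\theta|\le2\pi\theta y$ and $\theta/y\le1+2\pi\theta$. Therefore

$$\frac{w(y)-w(\theta)}{y-\theta}\ \le\ -\frac{y^2}{|y-\theta|}\ \le\ -\frac1{2\pi(1+2\pi\theta)}\ <\ -\frac18 .$$

The chord of $u+e$ between $\theta$ and $y$ thus has slope less than $1-2+1/100<0$. But (A1) requires this slope to be positive. Since $u$ is odd, $\theta<0$ is excluded in the same way. Hence $\theta=0$. ∎
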